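# FMplex Needs Only Conical Branches: The Optimal Case Split for Linear Quantifier Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** FMplex eliminates a variable from a system of linear inequalities by branching on all of its lower bounds or on all of its upper bounds. We show that it suffices to branch on the bounds that are *conical combinations* of the input, provided that all nodes of a level use the same variable and the same side. For $m$ constraints, the search tree then has $O(1.619^m)$ nodes. We also prove a lower bound for every method that substitutes polynomial test terms. If $m-n$ is odd, eliminating $n$ variables takes exactly $\binom{(m+n-1)/2}{n}$ cases in the worst case, and the pruned FMplex attains this number. If $m-n$ is even, we determine the optimum up to a factor $1+n/m<2$.

## 1 Introduction

Many quantifier elimination methods for *linear real arithmetic* replace $\exists x.\,Ax\le b$ by a finite disjunction, with one case for each candidate value of $x$. Examples are *virtual substitution* [12] and the *FMplex* method of Nalbach, Promies, Ábrahám and Kobialka [14, 17]. FMplex splits on which lower bound of a variable is the largest, or on which upper bound is the smallest. By taking the smaller side, it eliminates one variable from $m$ constraints with at most $\lfloor m/2\rfloor$ cases. For $n$ variables, its best variant avoids repeated cases, which bounds their number by $\binom mn$.

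FMplex produces two kinds of constraints. Some are conical (i.e. nonnegative) combinations of the input and hold in every solution. The others merely describe the current case. FMplex uses this distinction to classify *conflicts*, but it *branches* on both kinds.

We ask whether it ever needs to branch on the second kind, and how many cases are really necessary for $n$ variables. Let

$$\beta(m,n):=\binom{\lfloor (m+n-1)/2\rfloor}{n},$$

so that $\beta(m,1)=\lfloor m/2\rfloor$, and $\beta(m,n)\sim 2^{-n}\binom mn$ for fixed $n$. Our contributions are:

- *Conical FMplex*, which branches only on conical combinations. It is complete, never repeats a case, runs in polynomial space, and yields both a disjunctive and a conjunctive result. Its tree has at most $F_{m+2}$ nodes, where $F_m$ is the $m$th Fibonacci number.
- A lower bound of $\beta(m,n)$ cases for arbitrary polynomial test terms. Conical FMplex matches it exactly if $m-n$ is odd. Otherwise, a post-processing step matches it up to a factor $1+n/m$.
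- A guarantee for individual inputs: on nondegenerate systems, the post-processed result is within a factor $\min(n+1,m-n)$ of the smallest possible one.
- The exact worst case of the basic FMplex method under its best heuristic.

For $m=21$ and $n=10$, the basic method can be forced to produce 914,457,600 cases, and the bound $\binom mn$ is 352,716. Conical FMplex needs at most 3003, and no substitution method can guarantee fewer.

Section 2 fixes the notation. We present the algorithm in Section 3 and prove its optimality in Section 4. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

**Matrices.** Let $[m]=\{1,\dots,m\}$. Throughout, $A\in\mathbb Q^{m\times n}$ has rank $n$, and $m>n\ge1$. The rank assumption is harmless, as dependent columns can be dropped. We write $a_i$ for the $i$th row and $a_{-,j}$ for the $j$th column of $A$. The matrix $A_j$ consists of the first $j$ columns, and $A[I]$ of the rows in $I$.

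A *dependency* is a row vector $f$ with $fA=0$. We call $A$ *balanced* if it has a strictly positive dependency. In that case, $Ar\le0$ implies $r=0$.

**Parameters.** The right-hand side $b\in\mathbb R^m$ is symbolic. Any terms in the variables that are not eliminated can be substituted for it afterwards.

We use two classical results.

**Theorem 1** (Upper Bound Theorem [13]). *A $d$-dimensional polytope with at most $m$ facets has at most*

$$u(m,d):=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

*vertices. In particular, $u(m,2k+1)=2\binom{m-k-1}{k}$.*

**Theorem 2** (Tucker [20]). *For every $A$ there are a vector $r$ with $Ar\le0$ and a dependency $y\ge0$ such that $y_i>0$ if and only if $a_ir=0$.*

### 2.1 FMplex

To eliminate $x_j$, FMplex selects a side: either the lower bounds (rows with a negative coefficient of $x_j$) or the upper bounds (positive coefficient). For each row on that side, it creates a child by solving the row as an equation for $x_j$ and substituting the result into the other rows. If one side is empty, it instead deletes all rows containing $x_j$.

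A *non-basis* of size $j$ is a set $N\subseteq[m]$ of $j$ rows such that $A_j[N]$ is invertible. For $i\notin N$, let $f^{N,i}$ be the unique row vector with

$$\operatorname{supp}f^{N,i}\subseteq N\cup\{i\},\qquad f^{N,i}_i=1,\qquad f^{N,i}A_j=0 .$$

After eliminating $x_1,\dots,x_j$ with the rows $N$, the system consists, up to positive scaling, of the rows

$$f^{N,i}Ax\le f^{N,i}b\qquad(i\notin N).$$

We call the row $(N,i)$ *conical* if $f^{N,i}\ge0$. The *basic solution* of $N$ is $x^N(b):=A_j[N]^{-1}b[N]$. It satisfies row $i$ of $A_jx\le b$ if and only if $f^{N,i}b\ge0$.

The basic method is Algorithm 1a of [14]. Algorithm 1b additionally *ignores* rows: once the child for a row has been explored, the subtrees of its later siblings do not branch on that row.

### 2.2 Elimination Sets

**Definition 1.** A *test point* for $A$ is a pair $(t,r)$ of a polynomial map $t:\mathbb R^m\to\mathbb R^n$ and a vector $r$ with $Ar\le0$. It *works* for $b$ if $a_it(b)\le b_i$ for all $i$ with $a_ir=0$.

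A finite set of test points is an *elimination set* if, whenever $Ax\le b$ is satisfiable, one of them works for $b$. Let $e(A)$ be the minimum size of an elimination set, and let $W(m,n)$ be the maximum of $e(A)$ over all $m\times n$ matrices of rank $n$.

The pair stands for $t(b)+\infty\cdot r$: if it works, then $t(b)+\lambda r$ is a solution for large $\lambda$. An elimination set thus turns $\exists x.\,Ax\le b$ into a disjunction with one case per test point.

Each leaf of FMplex gives a test point by back substitution, where $r$ accounts for the deleted rows. For balanced matrices, always $r=0$. We identify a non-basis $N$ with the test point $(x^N,0)$.

## 3 Conical FMplex as Variable Elimination Procedure

We first assume that $A$ is balanced and remove this assumption in Section 3.1. We fix the order $x_1,\dots,x_n$ and signs $\sigma_1,\dots,\sigma_n\in\{+1,-1\}$. Level $j$ branches on upper bounds if $\sigma_j=+1$ and on lower bounds otherwise.

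**Definition 2** (Conical Tree). Let $T_0:=\{\emptyset\}$, and let $R_j$ be the set of conical rows $(N,i)$ with $N\in T_j$. For $j\in[n]$, let

$$T_j:=\{\,N\cup\{i\}\mid (N,i)\in R_{j-1},\ \sigma_j\,f^{N,i}a_{-,j}>0\,\}.$$

*Conical FMplex* traverses this tree depth-first:

```
ConicalFMplex(N)                       // initial call: N = ∅
  if |N| = n then output N and its rows; return
  j := |N| + 1
  foreach row i ∉ N that is a bound on x_j on side σ_j do
      if f^{N,i} ≥ 0 then              // the only new test
          eliminate x_j with row i; ConicalFMplex(N ∪ {i})
```

FMplex already maintains the vectors $f^{N,i}$, so the new test needs no additional data. Each node costs $O(mn)$ arithmetic operations on quotients of minors of $A$.

**Example 1.** Consider the constraints

$$-x_1-x_2\le b_1,\quad x_1+2x_2\le b_2,\quad -x_1-3x_2\le b_3,\quad x_1+4x_2\le b_4,\quad -x_1-5x_2\le b_5$$

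with $\sigma_1=\sigma_2=+1$. Then $T_1=\{\{2\},\{4\}\}$. The node $\{2\}$ has two upper bounds on $x_2$, namely $x_2\le b_1+b_2$ and $2x_2\le b_4-b_2$. Only the first is conical. The node $\{4\}$ has the conical upper bounds $3x_2\le b_1+b_4$ and $x_2\le b_3+b_4$. Hence $T_2=\{\{1,2\},\{1,4\},\{3,4\}\}$.

For $b=(1,0,1,0,1)^T$, the node $\{2\}$ is satisfiable, but its only child $\{1,2\}$ is not. A solution is found in the other subtree, at $\{1,4\}$. If the node $\{4\}$ branched on its conical *lower* bounds instead, the leaves would be $\{1,2\}$ and $\{4,5\}$, and both fail for this $b$.

So the children of a node no longer cover that node, and the nodes of a level must agree on the side. The correctness proof of [14], which argues node by node, does not apply. We instead characterize each level as a whole.

For $\varepsilon>0$, define the row vectors $c^j:=(\varepsilon c^{j-1},\sigma_j)\in\mathbb R^j$, starting from the empty vector $c^0$. For a non-basis $N$ of size $j$, let $y^N$ be the unique row vector supported on $N$ with $y^NA_j=c^j$.

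For $i\in N$, the entry $y^N_i$ is a nonzero polynomial in $\varepsilon$, because no column of $A_j[N]^{-1}$ vanishes. We take $\varepsilon$ so small that none of these finitely many polynomials has a root in $(0,\varepsilon]$.

**Lemma 1.** *A non-basis $N$ of size $j$ belongs to $T_j$ if and only if $y^N\ge0$. For $j\ge1$, each $N\in T_j$ arises from exactly one row of $R_{j-1}$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

($\Rightarrow$) Let $N=N'\cup\{i\}$ arise from $(N',i)\in R_{j-1}$. Put $f=f^{N',i}\ge0$ and $\alpha=fa_{-,j}$, so that $\sigma_j\alpha>0$. As $\alpha\ne0$, the set $N$ is a non-basis. Multiplying by $A_j$ shows that

$$y^N=\varepsilon y^{N'}+\theta f\qquad\text{with}\qquad\theta=\frac{\sigma_j-\varepsilon y^{N'}a_{-,j}}{\alpha}.$$

We have $y^{N'}\ge0$ by induction, and $\theta\to1/|\alpha|$ as $\varepsilon\to0$. Hence $y^N\ge0$.

($\Leftarrow$) Let $y^N\ge0$ and $g:=\lim_{\varepsilon\to0}y^N$. Then $g\ge0$, $gA_{j-1}=0$ and $ga_{-,j}=\sigma_j$. The matrix $A_{j-1}[N]$ has $j$ rows and rank $j-1$. Therefore the solutions of $zA_{j-1}=\varepsilon c^{j-1}$ supported on $N$ form the line $y^N+\mathbb Rg$.

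Since $g\ge0$ and $g\ne0$, the nonnegative points of this line form a half-line. Its endpoint $z$ has $z_i=0$ for some $i$ with $g_i>0$. As $g_i\ne0$, the set $N':=N\setminus\{i\}$ is a non-basis, and $z=\varepsilon y^{N'}$. By induction, $N'\in T_{j-1}$. Moreover, $f^{N',i}=g/g_i\ge0$ and $\sigma_jf^{N',i}a_{-,j}=1/g_i>0$. Thus $N\in T_j$.

For uniqueness, suppose that $N$ also arises from $(N'',i'')$. Then $f^{N'',i''}$ is a multiple of $g$, so $g_{i''}>0$. The vector $\varepsilon y^{N''}$ is a nonnegative point of the line and vanishes at $i''$, so it is the endpoint $z$. Hence $N''=\operatorname{supp}z=N'$. ∎

Consider the polyhedron

$$Y_j:=\{y\ge0\mid yA_j=c^j\}.$$

It contains a strictly positive point: take any solution of the equations and add a large multiple of a positive dependency.

By Lemma 1, the vertices of $Y_j$ are the $y^N$ with $N\in T_j$. Each has exactly $j$ nonzero entries, so the edges at $y^N$ have the directions $f^{N,i}$ for $i\notin N$. Such an edge is unbounded exactly if $f^{N,i}\ge0$. Thus *$T_j$ lists the vertices of $Y_j$, and $R_j$ lists its unbounded edges.*

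**Theorem 3** (Correctness). *Let $A$ be balanced. For all signs and all $j\in[n]$, the set $T_j$ is an elimination set for $A_j$. Moreover,*

$$\exists x.\,Ax\le b\quad\equiv\quad\bigvee_{N\in T_n}\ \bigwedge_{i\notin N}0\le f^{N,i}b\quad\equiv\quad\bigwedge_{(N,i)\in R_n}0\le f^{N,i}b .$$

*Proof.* If $A_jx\le b$ is satisfiable, then $f^{N,i}b\ge0$ for all $(N,i)\in R_j$, since $f^{N,i}\ge0$ and $f^{N,i}A_j=0$.

Now assume only these inequalities, and choose $N\in T_j$ minimizing $y^Nb$. If $(N,i)$ is not conical, then the edge in direction $f^{N,i}$ ends in another vertex of $Y_j$, so $f^{N,i}b\ge0$ by minimality. If $(N,i)$ is conical, then $f^{N,i}b\ge0$ by assumption. Hence $x^N(b)$ satisfies $A_jx\le b$.

This closes a cycle of implications, and $j=n$ gives the equivalences. ∎

For a numerical $b$, the traversal therefore finds either a satisfied leaf or a violated conical row. The latter is a *global conflict* in the sense of [14].

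The set $R_{j-1}$ does not depend on $\sigma_j$. We call the signs *greedy* if, for $j=1,\dots,n$ in turn, $\sigma_j$ is chosen to minimize $|T_j|$. Greedy signs can be found in polynomial space with one additional traversal per level.

**Theorem 4** (Complexity). *Let $A$ be balanced.*

1. *For all signs, $|R_j|\le u(m,m-j-1)$ and $|T_j|\le u(m,m-j)$. The tree has at most $F_{m+3}$ nodes.*
2. *For greedy signs, $|T_j|\le\frac12u(m,m-j)$ for $j\in[n]$. The tree has at most $F_{m+2}$ nodes.*
3. *For greedy signs and odd $m-n$, the tree has at most $\beta(m,n)$ leaves at depth $n$.*

*Proof.* Let $Z:=\{y\in Y_j\mid\sum_iy_i=M\}$ for a large $M$. This polytope contains a strictly positive point, has dimension $m-j-1$, and has at most $m$ facets. The unbounded edges of $Y_j$ meet $Z$ in distinct vertices, so Theorem 1 bounds $|R_j|$.

The two choices of $\sigma_j$ select disjoint subsets of $R_{j-1}$, which gives both bounds on $|T_j|$. For $m-n=2k+1$, we have $\frac12u(m,2k+1)=\binom{n+k}{k}=\beta(m,n)$.

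Finally, let $F_1=F_2=1$. The identity $\sum_k\binom{s-k}{k}=F_{s+1}$ yields

$$\sum_{d=1}^{m-1}u(m,d)\le2F_m+(F_{m+1}-1)+F_{m-1}=F_{m+3}-1 .$$

Including the root, there are at most $F_{m+3}$ nodes in general, and at most $(F_{m+3}+1)/2\le F_{m+2}$ for greedy signs. ∎

### 3.1 Unbalanced Systems

The deletion of rows in FMplex is replaced by a single preprocessing step that depends only on $A$.

Take $r$ and $y$ as in Theorem 2; they can be computed by linear programming. Keep the $m'$ rows with $a_ir=0$, and keep a maximal independent set of $n'$ columns of these rows. The resulting matrix $A'$ is balanced, as witnessed by $y$.

Every elimination set for $A'$ gives one of the same size for $A$: set the dropped variables to zero and use the direction $r$. If $n'=0$, the single test point $(0,r)$ suffices.

We have $n'\le n$. Also $m'-n'\le m-n$, as these numbers are the dimensions of the spaces of dependencies. Appending zero rows keeps $A'$ balanced and does not change the nodes of its conical tree. An elimination set for the padded matrix gives one for $A'$ by setting the new parameters to zero. For upper bounds, we may therefore assume

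$$n'\le n\qquad\text{and}\qquad m'-n'=m-n.\tag{1}$$

## 4 The Optimal Number of Cases

### 4.1 A Lower Bound for All Test Points

Define the *alternating matrix* $H=H(m,n)$ by $h_{i,l}:=(-1)^ii^{\,l-1}$. Example 1 uses $H(5,2)$. With $p_x(z):=\sum_{l}x_lz^{l-1}$, we have

$$(Hx)_i=(-1)^ip_x(i).$$

The matrix has rank $n$. It is balanced with $y_i=\binom{m-1}{i-1}$, because the $(m-1)$st finite difference annihilates polynomials of degree below $m-1$.

List a finite set of integers in increasing order. A *run* is a maximal block of consecutive list entries with equal parity. The following form of the rule of signs is standard.

**Lemma 2.** *Let $I$ have $s$ runs, and let $p\ne0$ be a real polynomial with $(-1)^ip(i)\ge0$ for all $i\in I$. Then $\deg p\ge s-1$.*

*Proof.* Choose $i_1<\dots<i_s$, one from each run. If $\deg p\le s-2$, then the divided difference

$$\sum_l \frac{p(i_l)}{\prod_{l'\ne l}(i_l-i_{l'})}$$

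vanishes. The denominators alternate in sign, so no two summands have opposite signs. Hence all of them vanish, and $p$ has $s$ roots, a contradiction. ∎

**Theorem 5.** *Every elimination set for $H(m,n)$ has at least $\beta(m,n)$ elements.*

*Proof.* Let $k:=\lfloor(m-n-1)/2\rfloor$ and $m_0:=n+2k+1\in\{m-1,m\}$. Let $\mathcal S$ be the family of $k$-subsets of $\{2,\dots,m_0-1\}$ that contain no two consecutive integers. Then

$$|\mathcal S|=\binom{m_0-1-k}{k}=\beta(m,n).$$

Deleting one element of a list lowers its number of runs by at most two. Hence $[m_0]\setminus Z$ has at least $m_0-2|Z|$ runs for every $Z\subseteq[m_0]$. For $S\in\mathcal S$, the set $I_S:=[m_0]\setminus S$ has exactly $m_0-2k=n+1$ runs.

Put $w_i:=(-1)^{m_0+i}\,i^n$. Then

$$(w-Hx)_i=(-1)^iq_x(i),\qquad\text{where}\quad q_x(z):=(-1)^{m_0}z^n-p_x(z).$$

As $x$ varies, $q_x$ ranges over all polynomials of degree $n$ with leading coefficient $(-1)^{m_0}$. For $S\in\mathcal S$, let $v^S$ be the indicator vector of $[m]\setminus I_S$. We consider the right-hand sides $w+\lambda v^S$.

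*These systems are satisfiable for large $\lambda$.* Choose $x$ such that $q_x$ has one root between each two consecutive runs of $I_S$. The last run contains $m_0$, so $(-1)^iq_x(i)>0$ on that run, and by alternation on all of $I_S$. Thus $x$ satisfies the rows in $I_S$. It satisfies the other rows once $\lambda$ is large.

An elimination set is finite. It therefore contains a test point $(t,r)$ that works for $w+\lambda v^S$ for an unbounded set of values $\lambda>0$. Since $H$ is balanced, $r=0$.

*The map $t$ is constant on this line.* Otherwise, $t(w+\lambda v^S)$ is a polynomial in $\lambda$ of positive degree, with a leading coefficient $\xi\in\mathbb R^n\setminus\{0\}$. For $i\in I_S$, the right-hand side of row $i$ does not depend on $\lambda$, which forces $(H\xi)_i\le0$. Lemma 2, applied to $-p_\xi$ and $I_S$, gives $\deg p_\xi\ge n$. This is impossible.

*The map $t$ determines $S$.* Let

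$$Z(t):=\{i\in[m_0]\mid (H\,t(w))_i>w_i\}.$$

By the previous step, $t(w)$ satisfies the rows in $I_S$, so $Z(t)\subseteq S$. The polynomial $q_{t(w)}$ has degree $n$, and $(-1)^iq_{t(w)}(i)\ge0$ on $[m_0]\setminus Z(t)$. Lemma 2 gives $m_0-2|Z(t)|\le n+1$, that is, $|Z(t)|\ge k$. Hence $Z(t)=S$.

Different members of $\mathcal S$ thus require different test points. ∎

### 4.2 Matching the Lower Bound

For odd $m-n$, Theorems 4 and 5 already agree. For even $m-n$, we extract a second family of elimination sets from the conical rows of the leaves. For $h\in[m]$, let

$$E_h:=\{\,(N\cup\{i\})\setminus\{h\}\mid(N,i)\in R_n,\ f^{N,i}_h>0\,\}.$$

The members of $E_h$ are non-bases, since the only dependency on $N\cup\{i\}$, up to scaling, involves $h$.

**Lemma 3.** *Let $A$ be balanced. Every $E_h$ is an elimination set, and some $E_h$ has at most $\frac{n+1}{m}|R_n|$ elements.*

*Proof.* Each $f^{N,i}$ has at most $n+1$ nonzero entries, so $\sum_h|E_h|\le(n+1)|R_n|$.

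Fix $h$. The satisfiable right-hand sides form a closed, full-dimensional convex cone $K$, and those for which some member of $E_h$ works form a closed set. It therefore suffices to treat a dense subset of $K$. We assume that $gb\ne0$ for every nonzero dependency $g$ of minimal support, which excludes only finitely many hyperplanes.

Decrease $b_h$ as far as possible within $K$, and call the result $b'$. This is well defined because $A$ has a positive dependency. By the conjunction in Theorem 3, there is a nonnegative dependency $f$ with $fb'=0$ and $f_h>0$. By the disjunction, there is an $N\in T_n$ such that $x:=x^N(b')$ satisfies $Ax\le b'$.

Let $C$ be the set of rows that are tight at $x$ for $b'$. Then $N\subseteq C$. Also $\operatorname{supp}f\subseteq C$, because $f(b'-Ax)=0$.

If $C$ supported two independent dependencies, it would support a nonzero one with $g_h=0$, which we can take of minimal support. Then $gb=gb'=gAx=0$, contrary to our assumption. Hence $C=N\cup\{i\}$ for some $i$, and $f$ is a positive multiple of $f^{N,i}$.

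So $C\setminus\{h\}\in E_h$. As $b$ and $b'$ agree outside $h$, the basic solution of $C\setminus\{h\}$ for $b$ is $x$. It satisfies $Ax\le b'\le b$. ∎

**Theorem 6.** *Let $m>n\ge1$.*

1. *If $m-n$ is odd, then $W(m,n)=\binom{(m+n-1)/2}{n}$. Conical FMplex with greedy signs and the preprocessing of Section 3.1 attains this bound.*
2. *If $m-n$ is even, then $\beta(m,n)\le W(m,n)\le\left(1+\frac nm\right)\beta(m,n)$.*

*Proof.* The lower bounds are Theorem 5. For the upper bounds, we pass to a balanced matrix $A'$ satisfying (1).

If $m-n=2k+1$, Theorems 3 and 4 give an elimination set of size at most $\binom{n'+k}{k}\le\binom{n+k}{k}$.

If $m-n=2k+2$, Lemma 3 and Theorem 4 give one of size at most

$$\frac{n'+1}{m'}\cdot2\binom{n'+k+1}{k}=\frac{2(n'+k+1)}{n'+2k+2}\binom{n'+k}{k}.$$

Both factors are nondecreasing in $n'$. For $n'=n$, their product is $\frac{m+n}{m}\beta(m,n)$. ∎

### 4.3 Individual Systems

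We call $A$ *nondegenerate* if every nonzero nonnegative dependency has at least $n+1$ nonzero entries. This holds in particular if any $n$ rows are linearly independent.

**Theorem 7.** *If $A$ is balanced and nondegenerate, then*

$$\min_h|E_h|\ \le\ \frac{(n+1)(m-n)}{m}\,e(A)\ \le\ \min(n+1,\,m-n)\,e(A).$$

*Proof.* Call $C\subseteq[m]$ a *positive circuit* if $|C|=n+1$, the matrix $A[C]$ has rank $n$, and $C$ is the support of a dependency $f\ge0$. Each row $(N,i)\in R_n$ gives the positive circuit $N\cup\{i\}$. Different rows give different circuits, since the points of $Y_n$ supported on $C$ form a single edge.

Fix an elimination set and a positive circuit $C$. For $b$ in the hyperplane $f^\perp$, the equations $A[C]x=b[C]$ have a unique solution $x_C(b)$, which is linear in $b$. On a nonempty relatively open subset of $f^\perp$, this point satisfies all other rows. It is then the only solution of $Ax\le b$, because $fb=0$ forces all rows of $C$ to be tight.

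Finitely many proper algebraic subsets cannot cover an open set. Hence some test point $(t,0)$ has $t=x_C$ on all of $f^\perp$. We say that $t$ *serves* $C$.

Suppose that $t$ serves two circuits $C\ne C'$ with dependencies $f$ and $f'$. For $b\in f^\perp\cap f'^\perp$, all rows of $C\cup C'$ are tight at $t(b)$. Every dependency supported on $C\cup C'$ therefore vanishes on $f^\perp\cap f'^\perp$ and lies in the span of $f$ and $f'$. Thus $|C\cup C'|=n+2$.

A family of $(n+1)$-sets that pairwise share $n$ elements either has $n$ common elements or lies within one $(n+2)$-set. In the first case, it has at most $m-n$ members. In the second case, $m-n\ge2$, and the circuits give extreme rays of a cone of dimension at most two, so there are at most two of them.

Hence $|R_n|\le(m-n)\,e(A)$, and Lemma 3 completes the proof. ∎

**Example 2.** The formula for odd $m-n$ does not extend to even $m-n$. Take two copies of each of the rows $(1,0)$, $(0,1)$ and $(-1,-1)$. There are eight positive circuits, one for each choice of copies.

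By the proof above, the circuits served by one test point differ pairwise in a single choice, so there are at most two of them. Thus $e(A)\ge4$, whereas $\beta(6,2)=3$. The upper bound in Theorem 6 gives $W(6,2)=4$.

## 5 Relation to Other Methods

### 5.1 The Original FMplex Variants

FMplex may choose the variable, the side and the order of the children separately at each node. Example 1 shows that conical branching has to give up part of this freedom. In the worst case, the freedom does not help. We consider fully expanded trees, as needed for variable elimination.

**Theorem 8.** *For all choices of variables, sides and orders, the following hold on $H(m,n)$.*

1. *Algorithm 1a has at least $\prod_{j=0}^{n-1}\lfloor(m-j)/2\rfloor$ leaves. If it always takes the smaller side, it has at most this many on every $m\times n$ matrix.*
2. *Algorithm 1b has at least $\beta(m,j)$ nodes at depth $j$. For $n=m-1$, it thus has at least $F_{m+1}$ nodes.*

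*Proof.* Suppose that the variables in $J$ have been eliminated with the rows $N$, where $|N|=|J|=j<n$. Up to a positive factor, the coefficient of a remaining variable $x_l$ in row $i$ is the minor of $H$ on $(N\cup\{i\},J\cup\{l\})$, with $i$ and $l$ placed last, divided by the minor on $(N,J)$.

All minors of the Vandermonde matrix $(i^{\,l-1})$ are positive. Up to a factor independent of $i$, the sign of the coefficient is therefore $(-1)^{i-|N\cap[i]|}$. So the signs alternate along $[m]\setminus N$, whichever variable is chosen.

Both sides thus have at least $\lfloor(m-j)/2\rfloor$ rows, which proves the lower bound in (1). For the upper bound, note that after $j$ branching steps at most $m-j$ rows remain.

For (2), the partition into two sides does not depend on the variable. The first $j$ levels are therefore also a tree of Algorithm 1b for $H(m,j)$ with the order $x_1,\dots,x_j$.

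Its nodes at depth $j$ form an elimination set for $H(m,j)$. Indeed, given a satisfiable $b$, always descend to the first satisfiable child. Along this path, no ignored row is tight in any solution of the current node, so such a child exists. Theorem 5 now gives the bound. Summing over the two parities of $m-j$ yields $\sum_{j=0}^{m-1}\beta(m,j)=F_m+F_{m-1}$. ∎

No heuristic for these variants can thus improve on the $F_{m+2}$ nodes of conical FMplex by more than a constant factor.

Conversely, ignoring rows does not by itself give the bounds of Theorem 4. Take the rows $(1,i,\dots,i^{n-1})$ for $i\in[m-1]$, followed by the negative of their sum. Let Algorithm 1b use the order $x_1,\dots,x_n$ and branch on upper bounds in input order. At a node $i_1<\dots<i_j$, every row $i$ with $i_j<i<m$ is an upper bound and is not ignored. Lower bounds exist as well, since the matrix is balanced. The tree therefore has at least $\binom{m-1}{n}$ leaves, while conical FMplex with the same signs has at most $u(m,m-n)$.

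Two earlier ideas come close to ours. The Min-Fanout heuristic of [14] tries rows of low backtrack level first, in order to find conical combinations early, but it still branches on the others. Promies and Ábrahám [16] extract an equivalent conjunction from the FMplex tree, so the conjunctive part of Theorem 3 is an analogue of their result. To our knowledge, restricting the *branching* to conical rows is new.

### 5.2 Fourier-Motzkin and Parametric Programming

Fourier-Motzkin elimination builds conical combinations from pairs of rows and relies on redundancy tests to control their number. For such tests, see Imbert [9], Jing, Moreno Maza and Talaashrafi [10], and recently Khanna [11]. The closely related double description method [7] stores all extreme rays of the current level. Conical FMplex reaches these rays depth-first, without pairing rows and without redundancy or adjacency tests. On degenerate inputs, it may produce a ray several times.

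By Lemma 1, the set $T_n$ consists of the dual feasible bases for a lexicographic objective. It is classical in parametric programming that such bases cover all satisfiable right-hand sides [21]. They can also be enumerated by reverse search [1], and bounding their number by Theorem 1 is standard. Parametric objectives have been used for projection, for example by Howe and King [8].

What we add is that these bases form a subtree of the FMplex tree, recognized by a sign test, and that no other choice of test terms is better in the worst case when $m-n$ is odd. Unlike reverse search, our method is not output-sensitive, since an intermediate level can be larger than the last one.

### 5.3 Virtual Substitution and Covers of Polytopes

Virtual substitution [12] and the method of Ferrante and Rackoff [6] construct elimination sets one variable at a time. Theorem 5 applies to both. Guards and infinitesimals do not help on weak inequalities, as they only strengthen a case. The theorem concerns substitution, and makes no claim about quantifier-free formulas of other shapes.

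There is also a geometric reading. By Gale duality (see [4]), the satisfiable right-hand sides of $H(m,n)$, modulo its column space, form the cone over a cyclic polytope with $m$ vertices and dimension $m-n-1$. Basic solutions correspond to simplices spanned by vertices, and the sets $E_h$ are modelled on triangulations obtained by pulling a vertex.

In dimension $2k$, Theorem 5 thus implies that every *cover* of the cyclic polytope by such simplices has at least $\binom{m-k-1}{k}$ members. This number is known as the size of its *triangulations*; see Rothschild and Straus [18] and Oppermann and Thomas [15]. For covers of arbitrary $d$-polytopes, De Loera, Peterson and Su [3] prove the bound $m-d$, and Bliss and Su [2] study covers of cubes. Our proof shares the idea of the *pebble sets* of [3]: it exhibits inputs no two of which can be served by the same case.

## 6 Conclusion

FMplex does not need to branch on constraints that only describe the current case. If each level agrees on its variable and side, conical branches suffice. The tree then has Fibonacci size, and for odd $m-n$ its leaves form an elimination set of the smallest possible worst-case size.

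Two questions remain open. For even $m-n$, we have determined $W(m,n)$ only up to a factor below two. Already $m-n=4$ is a covering analogue of the triangulation problem that Sleator, Tarjan and Thurston [19] solved with hyperbolic geometry. We also do not know whether some heuristic for Algorithm 1b achieves $O(F_m)$ nodes on all inputs.

Our results concern weak inequalities and are purely theoretical. Whether conical branching pays off inside an SMT solver such as SMT-RAT [5] remains to be evaluated.
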